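# Approximating Mastermind Below a Factor of Two Is PSPACE-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that, for every fixed number $\kappa\ge2$ of colors, the difficulty of playing Mastermind well changes abruptly at the approximation factor 2.

Consider a player who guesses uniformly at random. He uses an oracle for the Mastermind Satisfiability Problem (MSP) of Stuckman and Zhang [16] only to recognize and find a unique solution. We prove that from any position, and for any fixed $\delta>0$, he needs with high probability at most $2+\delta$ times the optimal number of guesses, plus a term polylogarithmic in the length of the code. On the other hand, approximating the optimum within any constant factor below 2 is PSPACE-hard under randomized reductions. Below $4/3$ it is PSPACE-hard under deterministic ones.

Thus, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$, no polynomial-time player with an MSP oracle has a better asymptotic ratio than blind guessing. Mastermind joins the problems that are PSPACE-hard to approximate [3]. A threshold of a similar kind was recently found for reconfiguration problems [11].

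## 2 The Mastermind Game

The secret and the guesses are strings of length $\ell$ over $\kappa$ colors. Throughout, $\kappa\ge 2$ is a constant and $\log$ has base 2. The score of a guess $g$ against a secret $x$ has two parts. The *black count* $b(g,x)$ is the number of places where they agree. The *white count* is $\sum_c\min(\#_cg,\#_cx)-b(g,x)$, where $\#_c$ counts the occurrences of color $c$. We write $\mathcal B(x,d)$ for the ball of radius $d$ around $x$ in the distance $\ell-b$.

**Definition 2.1** *A position $G$ is a list of guesses with scores whose set $S(G)$ of solutions (consistent secrets) is nonempty. Its value $\mathrm{opt}(G)$ is the least $R$ such that some adaptive strategy hits every secret in $S(G)$ within $R$ further guesses. Its growth $\Lambda(G)$ is the least $\Lambda$ such that*
$$|S(G)\cap\mathcal B(x,d)|\le(2d+1)^{\Lambda}\quad\text{for all strings $x$ and integers $d\ge1$.}$$

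**Proposition 2.1** $\Lambda(G)\le \mathrm{opt}(G)+\kappa$.

**Proof.** The strings in $\mathcal B(x,d)$ have at most $(2d+1)^\kappa$ color histograms. Among those with a given histogram, the score of a guess is determined by its black count, which takes at most $2d+1$ values. So $R$ guesses distinguish at most $(2d+1)^R$ of them. □

### 2.1 The Mastermind Gap Problem

MSP asks whether a list of scored guesses has a solution. It is NP-complete [16], also with black counts alone [9]. Viglietta [17] proved that counting solutions is #P-complete for two colors. He observed that deciding $\mathrm{opt}(G)\le R$ is in PSPACE and asked whether it is PSPACE-complete. Random guessing from the empty board was analyzed by Erdős and Rényi [6] and by Chvátal [2].

We study the following promise problem $\mathrm{Gap}(c)$, for a constant $c\ge1$. The lower bound on $R$ makes polylogarithmic additive terms irrelevant.

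**Input**: a position $G$ and an integer $R\ge2^{\sqrt{\log\ell}}$.

**Output**: YES if $\mathrm{opt}(G)\le R$, and NO if $\mathrm{opt}(G)>cR$.

**Theorem 2.1** *Fix $\kappa\ge2$.*

1. *For $c>2$, $\mathrm{Gap}(c)$ is in promise-coAM, hence in the second level of the polynomial hierarchy.*
2. *For $c<2$, it is PSPACE-complete under randomized polynomial-time many-one reductions with one-sided error.*
3. *For $c<4/3$, it is PSPACE-complete under deterministic polynomial-time many-one reductions.*

The case $c=1$ is Viglietta's question. Section 3 proves parts 2 and 3, and Section 4 proves part 1.

## 3 Hardness Below Factor Two

If bits of the secret are each repeated $W$ times, one guess can read $\log W$ of them. If the copies are scrambled by a mask with an unknown key, the score varies only by about $\sqrt W$, and reading takes twice as long.

We attach keys to the symbols of a possible proof of a quantified Boolean formula $\Phi$. If $\Phi$ is true, learning a few keys lets the player read everything at full speed. If it is false, he must forge a proof. The challenges in the proof are hashed from other blocks of the secret, and he cannot forge until he has learned nearly all of one of those blocks. Stacking this arrangement in many levels drives the ratio to 2.

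Throughout this section $\Phi$ has size $n$, which is large in terms of all constants.

### 3.1 Circuits and Masks

We allow a *gate* to have an arbitrary truth table and any number of outputs. For each row of its table, a gate also has a *selector* bit, which is 1 exactly when that row applies. The *variables* $z_1,\dots,z_M$ of a circuit are its inputs, gate outputs and selectors. The encoding by pairs below follows [17].

**Lemma 3.1** *From a circuit, given by its truth tables, one can compute in polynomial time a position whose solutions correspond bijectively to the inputs of the circuit, such that:*

*(a) for every $a\in\{-1,0,1\}^M$, some guess reveals $\sum a_iz_i$;*

*(b) for every guess there is $a\in\{-2,\dots,2\}^M$ such that $\sum a_iz_i$ determines the score.*

**Proof.** Call two of the colors 0 and 1, and let $\ell=2M$. Exclude every other color by a constant guess with score $(0,0)$. Give black count $M$ to the all-0 guess, and to each guess that has 11 on one pair of places and 0 elsewhere. This forces the $i$-th pair to have the form $(z_i,1-z_i)$. The histogram is now fixed, so black counts determine white counts, and we fill these in accordingly.

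Guess 10, 00 or 01 on pair $i$ according as $a_i=1,0$ or $-1$. The black count is $M+\sum a_i(2z_i-1)$. This proves (a), and lets us impose any linear equation with coefficients $0,\pm1$. A gate is described by such equations: its selectors sum to 1, and each input or output equals the sum of the selectors of the rows in which it is 1.

For (b), the number of matches on pair $i$ is a function of $z_i$ with values in $\{0,1,2\}$. □

Fix an integer $B$ and $\alpha\in(1/2,1)$, and let $W=2^w$. A *mask family* assigns a vector $\mu(y)\in\{\pm1\}^W$ to each key $y$ of $2Bw$ bits. A key is *resonant* for $a\in\{-2,\dots,2\}^W$ if $|\langle a,\mu(y)\rangle|>W^\alpha$. The family is *good* if every $a$ has fewer than $W$ resonant keys.

**Lemma 3.2** *For large $W$, a random family is good with probability at least $1-2^{-W}$. If $\alpha>3/4$, a good family is computable in time polynomial in $W$.*

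**Proof.** By Hoeffding's inequality and a union bound, a random family fails with probability at most $(10\,W^{2B}\exp(-W^{2\alpha-1}/8))^W$.

For the explicit family, read a key as $y_1,\dots,y_{2B}\in\mathbb F_W$. Let the coordinate indexed by $x\in\mathbb F_W$ be $(-1)^{\mathrm{Tr}\sum_jy_jx^{2j-1}}$. Weil's bound gives $|\langle\mu(y),\mu(y')\rangle|\le4B\sqrt W$ for $y\ne y'$. If $W$ keys were resonant for $a$, summing their masks with suitable signs and applying Cauchy–Schwarz would give
$$W^{1+\alpha}<2\sqrt W\,(W^2+4BW^{5/2})^{1/2}=O(W^{7/4}),$$
which is false. □

### 3.2 Witnesses

We use Shen's form of Shamir's arithmetization [15]. Over $\mathbb F=\mathbb F_{2^n}$, it gives polynomials $P_0,\dots,P_h$ in at most $n$ variables and of degree at most $\Delta$, where $h,\Delta\le\mathrm{poly}(n)$, with these properties:

- $P_0$ is computable in polynomial time.
- $P_j(z)$ is computable in polynomial time from $z$ and the values of $P_{j-1}$ at two points computed from $z$.
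- $P_h$ is the constant 1 if $\Phi$ is true, and 0 otherwise.

We need a protocol that survives the corruption of many rounds, so we never discard a claim. A *run* starts with the claim "$P_h(0)=1$" and has $N=2h$ rounds. A round consists of a message and a challenge.

The *message* lists, for each $1\le j\le h$, a curve $\gamma_j$ of degree less than $2N$ and a univariate polynomial $Q_j$ of degree at most $2N\Delta$. At prescribed parameter values, $\gamma_j$ must pass through the at most $2N$ points needed to evaluate all current claims about $P_j$. These claims must come out right when $Q_j$ is used in place of $P_{j-1}\circ\gamma_j$. The *challenge* $\xi\in\mathbb F$ then adds the claims "$P_{j-1}(\gamma_j(\xi))=Q_j(\xi)$".

A run is *valid* if it obeys these rules and all its claims about $P_0$ are true. This can be checked in polynomial time.

We identify messages with strings of $\nu=\mathrm{poly}(n)\ge n$ bits. A challenge is *lucky* for a message if, for some $j$, it is a root of $Q_j-P_{j-1}\circ\gamma_j$ and this polynomial is nonzero. A message has at most $2N\Delta h$ lucky challenges.

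**Lemma 3.3** *If $\Phi$ is true, there is a valid run for any rule assigning challenges to messages. If a valid run has $h$ rounds whose challenges are not lucky, then $\Phi$ is true.*

**Proof.** For the first part take $Q_j=P_{j-1}\circ\gamma_j$. If $\Phi$ is false, consider the least $j$ for which a false claim about $P_j$ has been made. It starts at $h$ and never increases. While it is positive, each new message has $Q_j\ne P_{j-1}\circ\gamma_j$, so $j$ decreases unless the challenge is lucky. In a valid run it never reaches 0. □

Following Fiat and Shamir [7], we obtain challenges by hashing messages. To make hash values locally checkable we use the curves of Parvaresh and Vardy [13].

Let $\lambda=n\nu$, and let $q$ be the least power of two with $q\ge4\lambda n^2$. Let $\mathbb K=\mathbb F_q[X]/(E)$, where $E$ is irreducible of degree $\lambda$. Elements of $\mathbb K$ have $e=\lambda\log q$ bits, and we regard messages as elements of $\mathbb K$. All our fields have characteristic 2 and can be constructed in deterministic polynomial time.

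Fix a constant $m$. A *block* is a string $Z$ of $H$ bits, where $e\le H\le n^m$. Padded with zeros, it lists the $D=\lceil H/e\rceil$ coefficients of a polynomial $f_Z\in\mathbb K[Y]$, starting with the constant term. Write the exponents in base $n$, replace $Y^{n^j}$ by a new variable $Y_j$, and represent each coefficient by a polynomial in $X$ of degree less than $\lambda$. This gives a polynomial $\hat f_Z(X,Y_0,\dots,Y_{m-1})$. Its values on $\mathbb F_q^{m+1}$ form the *table* of $Z$.

For a message $x$, let $x_j(X)$ be the representative of $x^{n^j}$ of degree less than $\lambda$. Put $C_x(X)=(X,x_0(X),\dots,x_{m-1}(X))$. Then
$$\deg(\hat f_Z\circ C_x)<\lambda mn\le q/4,\qquad \hat f_Z\circ C_x\equiv f_Z(x)\pmod E.\tag{1}$$

Barak, Impagliazzo and Wigderson [1] proved the following. For every $\varepsilon>0$ there are a constant $r$ and a polynomial-time map that takes any $r$ independent $e$-bit sources, each of min-entropy at least $\varepsilon e/2$, to $e$ bits within statistical distance $2^{-\Omega(e)}$ of uniform. Let $\mathrm{Ext}$ denote the first $n$ output bits, read as an element of $\mathbb F$.

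**Definition 3.1** *Fix a constant $p\ge r$. A witness consists of one valid run for each $r$-subset $I\subseteq\{1,\dots,p\}$. Every round is accompanied by polynomials $F_1,\dots,F_p\in\mathbb F_q[X]$ of degree less than $q/4$, and its challenge must equal $\mathrm{Ext}((F_i\bmod E)_{i\in I})$.*

*For each $I$, each round, and each $\omega\in\mathbb F_q$, the witness has an entry. The entry consists of this index, the point $C_x(\omega)$ for the message $x$ of the round, and the values $F_1(\omega),\dots,F_p(\omega)$.*

Given $p$ blocks, an entry is *correct* for the $i$-th block if its $i$-th value equals the table value of that block at its point.

### 3.3 Labels

The next lemma is a standard use of PCP tools. It relies on two results.

- *Assignment testers* [4]. A Boolean circuit can be turned in polynomial time into two-variable constraints on its input bits and on auxiliary variables over a constant alphabet. Accepted inputs extend to satisfy all constraints. An assignment violating an $\eta$ fraction of the constraints has its input part within relative distance $O(\eta)$ of an accepted input.
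- *Parallel repetition* [14; 5, Corollary 1.2]. In a projection game, each answer of the first player allows at most one answer of the second. If such a game has value at most $1-\eta$, its $t$-fold repetition has value at most $(1-\eta^2/16)^t$.

**Lemma 3.4** *For all constants $p,L$ and $\sigma>0$ there are constants $t,c_0$, independent of $m$, for which the following can be built in polynomial time:*

- *a directed multigraph on $V$ vertices, with all in-degrees and out-degrees equal to one constant, where $n\cdot(\text{number of entries of a witness})\le V\le n^{c_0}$;*
- *disjoint sets of labels for the vertices, each label displaying $t$ possible entries;*
- *for each edge, a relation saying which pairs of labels of its ends fit it.*

*They have two properties.*

*(a) Every witness yields one label per vertex, such that all edges are fitted and only entries of that witness are displayed.*

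*(b) Give each vertex a list of at most $L$ labels, all displaying only entries from a set $A$. If a $\sigma$ fraction of the edges are fitted by pairs from the lists, then some witness has all but a $2^{-p-2}$ fraction of its entries in $A$.*

**Proof.** Encode each entry by an explicit binary linear code of constant rate and relative distance. A witness can be recovered from its entries by interpolation. So some circuit accepts exactly the encoded witnesses, and since $m\le n$, its size is bounded by a polynomial independent of $m$. Apply the assignment tester. Regard each entry as a single variable that supplies the bits of its codeword.

A *test* is a pair consisting of a constraint and an entry variable, which it displays. It has three *slots*, one for each variable involved, padded with dummy variables if necessary. As in [12], put a regular expander of a fixed degree on the slots of each variable.

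A vertex is a $t$-tuple of tests, and a label assigns values to all its slots. An edge is obtained by choosing in each coordinate an expander edge and two of its ends, possibly the same end twice. The tests containing the first ends form the tail, and those containing the second ends form the head. Two labels fit if they satisfy their constraints and agree on each chosen pair of ends. Regularity, the bounds on $V$ (for $t\ge2$) and (a) are immediate.

For (b), consider the following projection game. Choose an expander edge and one of its ends. The first player receives the test containing that end. He must fill its slots so that its constraint holds and its displayed entry lies in $A$. The second player receives the expander edge and must name the value of the chosen end.

In the $t$-fold game, let both players draw labels at random from the lists, the second one choosing his own random ends. They win with probability at least $\sigma/L^2$. For any given $\eta>0$ and large enough $t$, the basic game therefore has value above $1-\eta$.

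For an optimal first player, at most a $2\eta$ fraction of the expander edges have unequal ends. By expansion, an $O(\eta)$ fraction of the slots differ from the plurality value of their variable. So the plurality assignment violates an $O(\eta)$ fraction of the constraints and has an $O(\eta)$ fraction of its entries outside $A$. By the tester and the distance of the code, it differs from a witness in an $O(\eta)$ fraction of the entries. Take $\eta$ small in terms of $p$. □

A label is *correct* for a block if all the entries it displays are.

### 3.4 The Reduction

**Theorem 3.1** *Fix $\kappa\ge2$ and $c<2$. A randomized polynomial-time algorithm maps $\Phi$ to a position $G$, an integer $R\ge n$, and an efficient sampler for the uniform distribution on $S(G)$, with these properties.*

- *If $\Phi$ is true, then $\mathrm{opt}(G)\le R$.*
- *If $\Phi$ is false, then with probability $1-2^{-\Omega(n)}$ the position is such that every strategy needs more than $cR$ guesses on all but a $2^{-\Omega(n)}$ fraction of $S(G)$.*

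*For $c<4/3$ the algorithm is deterministic and never fails.*

**Proof.** Choose $\alpha\in(1/2,1)$ with $c<1/\alpha$, taking $\alpha>3/4$ if $c<4/3$. Let $B\ge4$ be a large integer and $\varepsilon=1/B$. Choose $K$ with $(1-\alpha)^K\le\varepsilon$, take $r$ from the extractor, and set
$$L=4B^2,\qquad p=4BL^2r,\qquad\sigma=\varepsilon2^{-p-2}.$$
Apply Lemma 3.4 with $m=c_0+1$. Put $T=B^2V$ and $R=(1+6\varepsilon)T$.

The input of our circuit consists of $K$ levels of $p$ blocks each. Block $u$ has a *width* $w_u$, and is a string $Z_u$ of $H_u=Tw_u$ bits. We write $W_u=2^{w_u}$, $f_u=f_{Z_u}$ and $D_u=\lceil H_u/e\rceil$. List the blocks by increasing level, and let each width be $\varepsilon$ times the preceding one. The smallest width is a multiple of $2B$ of order $\log n$, fixed below. Thus $e\le H_u\le n^m$. For each width take a mask family from Lemma 3.2.

The circuit has the following parts.

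(1) For each block, ordinary Boolean gates compute its table, and whether each label is correct for it.

(2) For each block $u$ of level 1, each bit of $Z_u$ feeds a gate that outputs $W_u$ copies of it.

(3) For each block $u$ of higher level, read $Z_u$ as a polynomial with $BV$ coefficients in $\mathbb F_{2^{Bw_u}}$. Give each label $\beta$ its own evaluation point, and call the value there $\mathrm{key}_u(\beta)$. Any $BV$ keys determine $Z_u$. Ordinary gates compute all the keys, and each key bit feeds a gate that outputs $\sqrt{W_u}$ copies of it.

(4) For each such $u$, cut $Z_u$ into *pieces* indexed by pairs (edge, $i$) with $1\le i\le p$, each of at most twice the average length. For each bit $z$ of such a piece, and each pair $\beta,\beta'$ of labels fitting its edge, add a gate called a *lock* of $u$. Its inputs are the key $(\mathrm{key}_u(\beta),\mathrm{key}_u(\beta'))$ and a *content* bit, computed by one more gate. The content is $z$ if $\beta$ and $\beta'$ are both correct for the $i$-th block of the level below, and 0 otherwise. The $W_u$ outputs are the mask of the key, read as bits, each XORed with the content.

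The number of gates and input bits is at most $n^{c_1}$, for a constant $c_1$ independent of the widths, since these are below $n$. Choose the smallest width to be at least $B(c_1+1)\log n$ and at least $pt\log q$. Every gate has $O(\log n)$ inputs, so Lemma 3.1 gives a position $G$ of polynomial size. We sample $S(G)$ by evaluating the circuit on a random input.

Note that **no variable depends on two blocks of the same level**.

(*$\Phi$ is true*). The player proceeds in three phases.

First, for each level except the last, he builds a witness all of whose entries are correct for all $p$ blocks of that level. He follows Lemma 3.3 with $F_i=\hat f_{Z_i}\circ C_x$, reading the required table values one bit per guess. This takes at most $V$ guesses in all. Lemma 3.4(a) gives him a labeling to use for the blocks of the next level.

In the other two phases he reads all blocks at once. By Lemma 3.1(a), selecting $2^j$ copies of a bit puts that bit in binary digit $j$ of the answer. Block $u$ uses only the digits $\varepsilon w_u\le j<w_u$, and these ranges are disjoint.

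Second, he reads the $V$ keys of his labeling from the copies in (3). Each guess gives $(1/2-\varepsilon)w_u\ge w_u/4$ bits for block $u$, so $4BV=4\varepsilon T$ guesses suffice.

Third, above level 1, each bit of $Z_u$ is now the content of a lock whose mask he knows. With signs that undo the mask, the outputs of this lock serve as $W_u$ copies of the bit, up to a known additive constant. At level 1 he uses the copies in (2). So he reads every block in $\lceil T/(1-\varepsilon)\rceil$ guesses.

Including the final guess, the total is at most $R$.

(*$\Phi$ is false*). Assume that the mask families are good. Fix a deterministic strategy, choose the blocks uniformly at random, and follow the game for at most $2T$ guesses. Identify each guess with its vector $a$ from Lemma 3.1(b).

A guess *opens* a lock if the key of the lock is resonant for the restriction of $a$ to its outputs. Block $u$ *holds* the two labels of each of its locks opened so far, and is *full* if it holds at least $BV$ labels. These notions depend only on the guesses and on $Z_u$. A piece (edge, $i$) is *won* if two held labels fit the edge and are both correct for the $i$-th block of the level below.

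For each level $k$ we define a *record*, in which the blocks of that level make announcements. Stage $j$ of the record concerns guess $j$ and has two steps.

- Each block $u$ of level $k$ announces the sum $\Sigma_u$ of the terms $a_iz_i$ over the variables that depend on $Z_u$.
- For each block of level $k+1$ that is not full after guess $j$, and each label it newly holds, each block of level $k$ announces its table values at the $t$ points displayed by that label.

Condition on all blocks outside level $k$. The record then determines the scores, and hence the guesses. Earlier announcements determine who speaks next, and which function of its own block the speaker announces. So after any prefix of the record, the blocks of level $k$ are independent, each uniform on a set $\mathcal X_u$.

Put $\theta=2^{-\varepsilon e}$. A message $x$ is *ripe* for $u$ if at least a $\theta$ fraction of the strings $Z\in\mathcal X_u$ have $f_Z(x)=f_u(x)$. Block $u$ is *exposed* if at least $D_u$ messages are ripe for it. Initially nothing is ripe, since $f_Z(x)$ is uniform. After a winning guess $\mathcal X_u=\{Z_u\}$, so every block is exposed.

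*Claim 1. With probability $1-2^{-\Omega(n)}$, the following holds for every level, every $r$-set $I$ of its blocks, and every message $x$. If $x$ is ripe for a member of $I$ while no block of the level has yet been exposed, then $\mathrm{Ext}((f_i(x))_{i\in I})$ is not lucky for $x$.*

Fix $I$, and condition on a prefix of the record whose next speaker is $u\in I$. Let $\mathcal E_x$ be the event that $x$ is now ripe for no member of $I$, and that after the announcement it is one of fewer than $D_u$ messages ripe for $u$. A counterexample to the claim gives such an event, with a lucky challenge, at the moment $x$ first becomes ripe for a member of $I$. By definition, $\sum_x\Pr[\mathcal E_x]\le D_u$.

The event $\mathcal E_x$ is a product of conditions $Z_i\in\mathcal X_i'\subseteq\mathcal X_i$ for $i\in I$. If some $|\mathcal X_i'|<\sqrt\theta\,|\mathcal X_i|$, then $\Pr[\mathcal E_x]<\sqrt\theta$. Otherwise, given $\mathcal E_x$, the values $f_i(x)$ are independent. Each takes any given value with probability at most $\sqrt\theta$, because $x$ was not ripe. So the extractor applies.

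The probability that some $\mathcal E_x$ occurs with a lucky challenge is therefore at most
$$2^\nu\sqrt\theta+D_u\big(2N\Delta h\,2^{-n}+2^{-\Omega(e)}\big)=2^{-\Omega(n)},$$
as $e\ge n\nu$. There are polynomially many announcements, so Claim 1 follows.

From now on assume the conclusion of Claim 1, and assume that the game ends within $2T$ guesses. Let $\tau_u$ be the stage in which $u$ is first exposed. Let $s_k+1$ be the least $\tau_u$ in level $k$, and put $s_0=0$.

*Claim 2. If $u$ has level $k+1$ and is not full after guess $j\le s_k$, then at most an $\varepsilon$ fraction of its pieces are won by then.*

Suppose that more are won. Fewer than $\varepsilon V/4$ vertices carry more than $L$ held labels. Discard the edges touching them, which form at most an $\varepsilon/2$ fraction. At least an $\varepsilon/4$ fraction of all edges then remain and have at least $\varepsilon p/4$ won pieces.

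On each such edge, one fitting pair of held labels is correct for at least $\varepsilon p/(4L^2)=r$ blocks. Hence there is one $r$-set $I$ such that a $\sigma$ fraction of all edges remain and are fitted by held labels correct for every block in $I$.

Let $A$ be the set of entries displayed by held labels that are correct for every block in $I$. Lemma 3.4(b) gives a witness in which at least three quarters of the entries with index $I$ lie in $A$. So at least $h$ of the $2h$ rounds of its run for $I$ have at least $q/2$ entries in $A$.

Take such a round, with message $x$, and let $i\in I$. The polynomials $F_i$ and $\hat f_{Z_i}\circ C_x$ agree at $q/2$ points, so they are equal. By equation (1), the challenge of the round is $\mathrm{Ext}((f_i(x))_{i\in I})$. The table values at these points have been announced, so $f_Z(x)$ is constant on $\mathcal X_i$ and $x$ is ripe. By Claim 1 the challenge is not lucky. Lemma 3.3 now says that $\Phi$ is true, a contradiction. This proves Claim 2.

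*Claim 3. Let $u$ have level $k$, and put $s=\min(\tau_u,s_{k-1})$. Given all other blocks, a fixed decoder recovers $Z_u$ from a description of at most*
$$\big(\tau_u-(1-\alpha)s+O(\varepsilon)T\big)\,w_u$$
*bits, where the implied constant is absolute.*

The decoder rebuilds the record of level $k$ up to the exposure of $u$. It can compute the announcements of the other blocks itself. We give it $s$ and the length of this prefix, using $O(\log n)$ bits. We then give it the following items in the order it needs them.

(i) For each of the first $s$ guesses, we list the openings that add a held label to $u$. An opening is described by the name of the lock and the rank of its key among the resonant keys. This takes at most $2w_u$ bits, and supplies the keys of both labels. If $u$ becomes full, the keys determine $Z_u$ and the description ends. So there are at most $BV$ such openings, and with separators they cost $O(\varepsilon)H_u$ bits.

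(ii) For the same guesses, we give the newly won pieces. The decoder can tell which pieces these are. By Claim 2 they cost at most $2\varepsilon H_u$ bits in all.

(iii) For the same guesses, we give $\Sigma_u$ in short form. The decoder knows the outputs of each lock of $u$ whose two labels are held, since its content is 0 or lies in a won piece. Any other lock of $u$ is not opened by this guess, so its outputs contribute half the sum of their coefficients, with error at most $W_u^\alpha$. Every other gate depending on $Z_u$ has at most $\sqrt{W_u}$ outputs; this includes the locks of level $k+1$. (The gates in (2) do not arise here, since $s=0$ at level 1.) The selectors of a gate contribute at most 2 in absolute value, and so does each input bit. Since $n^{c_1+1}\le W_u^\varepsilon$, the decoder knows $\Sigma_u$ to within $W_u^{\alpha+\varepsilon}$. So $(\alpha+2\varepsilon)w_u$ bits suffice.

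(iv) For each later guess up to $\tau_u$, we give $\Sigma_u$ in full. As $|\Sigma_u|\le W_u^{1+\varepsilon}$, this takes at most $(1+2\varepsilon)w_u$ bits.

(v) We give the table values announced by $u$. They take at most $pBVt\log q\le\varepsilon H_u$ bits.

(vi) The decoder now knows $\mathcal X_u$. We give it $D_u$ ripe messages $x$, each with the rank of $f_u(x)$ among the at most $1/\theta$ values of frequency at least $\theta$. This takes $D_u(\nu+\lceil\varepsilon e\rceil)=O(\varepsilon)H_u$ bits, and determines $f_u$ by interpolation.

Adding these costs, with $\tau_u\le2T$, proves Claim 3.

A uniform $Z_u$ has a description shorter than $H_u-n$ bits with probability less than $2^{-n}$. So outside an event of probability $2^{-\Omega(n)}$, every block satisfies
$$\tau_u-(1-\alpha)s\ge T'+1,\qquad\text{where }T'=(1-O(\varepsilon))T.$$
Apply this to a block with $\tau_u=s_k+1$. Depending on which term attains the minimum defining $s$, we get
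$$s_k\ge T'/\alpha\qquad\text{or}\qquad s_k\ge T'+(1-\alpha)s_{k-1}.$$
By induction, $s_k\ge(1-(1-\alpha)^k)T'/\alpha$.

The game therefore lasts more than $(1-\varepsilon)T'/\alpha$ guesses. This is also true if it does not end within $2T$ guesses. For large $B$, this bound exceeds $cR$. □

Since $\ell=\mathrm{poly}(n)$, we have $R\ge2^{\sqrt{\log\ell}}$. Together with membership in PSPACE [17], this proves parts 2 and 3 of Theorem 2.1. The hardness also applies to actual play.

**Corollary 3.1** *Fix $\kappa\ge2$ and $c<2$. Suppose that a randomized polynomial-time player with an MSP oracle wins within $c\cdot\mathrm{opt}(G)+\log^{O(1)}\ell$ guesses, with probability at least $2/3$, for every position and secret. Then $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.*

**Proof.** Apply Theorem 3.1 with some $c'\in(c,2)$. Sample a secret, let the player play against it, and accept $\Phi$ if he wins within $c'R$ guesses. □

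*Remark.* The reduction uses randomness only for the masks. Explicit good families for all $\alpha>1/2$ would make it deterministic for all $c<2$. We do not settle the case $c=2$.

## 4 Uniqueness of Solution under Random Guesses

Random guesses match the lower bound of Proposition 2.1 up to a factor arbitrarily close to 2 and a polylogarithmic term. As observed in [16], a solver for MSP can also tell when the solution has become unique. So the next theorem supplies the player described in the introduction.

**Theorem 4.1** *For fixed $\kappa\ge2$ and $\delta>0$, every position satisfies*
$$\mathrm{opt}(G)\le(2+\delta)\Lambda(G)+\log^{O(1)}\ell.$$
*Moreover, for each secret, this many independent uniform guesses leave it as the unique solution with probability $1-o(1)$ as $\ell\to\infty$.*

**Proof.** Let $\ell$ be large. Put $k=\lceil\log\ell\rceil$, $M=\ell2^k$ and $\Lambda=\Lambda(G)$. For an integer $d$, write $d'=\lfloor d/(8\ln\ell)\rfloor$. Choose an integer $d_0=\log^{O(1)}\ell$ such that, for all $d\ge d_0$,
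$$d'\ge4\kappa^2\qquad\text{and}\qquad(d'/\kappa^2)^{1+\delta/2}\ge15d.$$

Call solutions $x_0,\dots,x_k\in\mathcal B(x_0,2d)$ a *$d$-frame* if a uniform guess gives them all the same black count with probability at most $(\kappa^2/d')^{k/2}$. We first show, for $d_0\le d<\ell$, that any $M$ solutions in $\mathcal B(x_0,2d)$ that include $x_0$ and have pairwise distances above $d$ contain a $d$-frame.

Split the places at random into $d'$ parts. Two of the $M$ strings agree on a given part with probability at most $(1-1/d')^d\le\ell^{-8}$. So for some split, all $M$ strings are distinct on every part.

Represent a string by its 0/1 indicator vector of (place, color) pairs. An affine space of dimension less than $k$ contains at most $2^{k-1}$ such vectors, and $d'2^{k-1}<M$. We can therefore choose $x_1,\dots,x_k$ greedily so that $x_0,\dots,x_k$ are affinely independent on every part.

We bound the collision probability by the Fourier method of Halász [10]. Guessing color $c$ at place $i$ contributes a vector $v_{i,c}\in\mathbb Z^k$ to $(b(g,x_j)-b(g,x_0))_{j=1}^k$. On each part these vectors span $\mathbb R^k$. Since $\sum_cv_{i,c}=0$, so do the differences $v_{i,c}-v_{i,c'}$.

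Let $\|\cdot\|$ denote the distance to the nearest integer. From $1-\cos2\pi y\ge8\|y\|^2$, the characteristic function of the contribution of place $i$ satisfies
$$|\varphi_i(\zeta)|\le\exp\Big(-\frac4{\kappa^2}\sum_{c,c'}\|\langle\zeta,v_{i,c}-v_{i,c'}\rangle\|^2\Big),\qquad\zeta\in(\mathbb R/\mathbb Z)^k.$$
The collision probability is $\int\prod_i\varphi_i$. Keep $k$ linearly independent differences from each part, and apply Hölder's inequality to the $d'$ parts. A nonsingular integer matrix preserves the measure on the torus, so the integral is at most
$$\Big(\int_0^1\exp(-4d'\|y\|^2/\kappa^2)\,dy\Big)^k\le(\kappa^2/d')^{k/2}.$$
Thus we have found a $d$-frame.

Now make $t=\lceil(2+\delta)\Lambda\rceil+2$ uniform guesses. There are at most $(2\ell+1)^\Lambda(4d+1)^{\Lambda k}\le(15d)^{\Lambda k}$ $d$-frames. The probability that one of them collides on all $t$ guesses is at most
$$\big((15d)^\Lambda(\kappa^2/d')^{t/2}\big)^k\le(\kappa^2/d')^k\le\ell^{-2}.$$
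With probability $1-o(1)$, this happens for none of the radii $d=d_02^j<\ell$.

In that case, let $\mathcal C$ be any class of solutions with identical scores. For $x_0\in\mathcal C$ and each of these radii, take a maximal subset of $\mathcal C\cap\mathcal B(x_0,2d)$ that contains $x_0$ and has pairwise distances above $d$. It has fewer than $M$ elements, and the balls of radius $d$ around them cover $\mathcal C\cap\mathcal B(x_0,2d)$. Descending through the radii gives
$$|\mathcal C|\le M^{k}(\kappa\ell)^{d_0}\le2^{\log^{O(1)}\ell}.$$

A uniform guess separates two given strings with probability at least $1/\kappa$, as one sees by fixing the guess except at one place where they differ. So $O(\kappa\log(\ell|\mathcal C|))$ further guesses separate all pairs in $\mathcal C$ with probability at least $1-1/\ell$. This proves the statement about random guesses.

For the bound on $\mathrm{opt}(G)$, fix a successful first batch. Follow it with a successful second batch for the class that occurs, and then guess the secret. □

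Part 1 of Theorem 2.1 follows. Let $c>2$, and let $\ell$ be large; bounded $\ell$ is handled by exhaustive search. If $\mathrm{opt}(G)\le R$, then $\Lambda(G)\le R+\kappa$ by Proposition 2.1. If $\mathrm{opt}(G)>cR$, then $\Lambda(G)\ge R+\kappa+1$ by Theorem 4.1 with $2+\delta<c$.

To certify the second case, Merlin names a ball $\mathcal B(x,d)$ containing at least $(2d+1)^{R+\kappa+1}$ solutions. In the first case, every ball of radius $d$ contains at most a third of that number. The set lower bound protocol of Goldwasser and Sipser [8] distinguishes these two cases, so $\mathrm{Gap}(c)$ is in promise-coAM.
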